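# A CONVERSE TO THE GITTINS INDEX THEOREM FOR DISCOUNTED RESTLESS BANDITS WITH AVAILABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index policies solve the classical bandit problem, and examples show that they can fail when idle arms move or become unavailable. This paper locates the boundary for discounted restless bandits with countable state spaces, bounded rewards, and one play per stage. Let $D(\cdot,w)$ be the right derivative of the value of Whittle's subsidy problem with respect to the subsidy $w$. We prove that a restless arm can be played optimally by some priority rule, alongside every finite collection of classical arms, if and only if every nonzero $D(\cdot,w)$ is an eigenvector of its passive transition matrix. The rule may depend on the instance, and we construct it. For several restless arms, the same criterion applies to the joint system, with the added requirement that one index rule solve all of its subsidy problems. We then prove that a family of arms containing the classical ones has an optimal index policy, with indices computed arm by arm, if and only if every arm meets the criterion with eigenvalue one. Finally, we determine which of the intermittently available and repairable arms of Dayanik, Powell, and Yamazaki meet these criteria.

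## 1. Introduction

In a multi-armed bandit problem, a decision maker repeatedly plays one of several Markov reward processes in order to maximize the expected total discounted reward. We call an arm *classical* if it can always be played, and if it neither moves nor pays while idle. Gittins and Jones [6] proved that the states of classical arms can be ranked, one arm at a time, so that playing the highest-ranked arm is optimal.

Whittle [14] introduced *restless* arms, which may move and pay while idle, and proposed an index for them. Dayanik, Powell, and Yamazaki [5] derived this index in two models. In their Problem 1, arms are available only intermittently. In their Problem 2, arms break down and can be repaired at a cost. For each model, they gave an instance showing that no index policy is optimal over the whole class. Banks and Sundaram [2] had done the same for switching costs, and Ortner et al. [9] give a counterexample for partially observed Markov arms.

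A counterexample shows that some arm in a class destroys the index theorem. It does not say which arms do, and it leaves open whether a ranking designed for the instance at hand could succeed. We study the following two questions.

**Question 1.** *Which restless bandits are solved by some ranking of the arms' states, no matter which classical arms are added? The ranking may depend on the entire instance.*

**Question 2.** *Which families of arms, containing the classical ones, are solved by a single ranking that does not depend on the instance?*

We answer both for countable state spaces, bounded rewards, and one play per stage. Let $V(s,w)$ be the optimal value in state $s$ when resting earns a subsidy $w$. Let $D(s,w)$ be its right derivative in $w$, and let $P^0$ be the passive transition matrix. For one restless arm, the answer to Question 1 is that
$$P^0D(\cdot,w)=\kappa(w)D(\cdot,w),\qquad w\in\mathbb R,$$
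for some numbers $\kappa(w)$. The classical arms are then ranked by a Gittins-type index whose discount factor is $\gamma\kappa(w)$ at reward level $w$. Theorem 4.1 gives this result for any finite number of restless arms.

The answer to Question 2 is that every arm must satisfy the same equation with $\kappa\equiv1$ (Theorem 5.1). Thus the Gittins index theorem has a unique largest extension within this model. The extension contains arms that do move while idle. Neither theorem assumes indexability.

Many sufficient conditions for index optimality are known. They cover arm-acquiring bandits (Whittle [13]), branching bandits (Weiss [11]), systems that obey conservation laws (Bertsimas and Niño-Mora [4]), and restricted switching times (Bao et al. [3]). See Niño-Mora [8] for a survey of the restless case. We know of no earlier necessary and sufficient condition on the passive dynamics.

Our sufficiency proofs use the product-form value functions of Whittle [12, 13], and [13] is the closest positive result. The necessity proofs use constant arms and short deterministic arms as competitors, as in [2, 5]. The new step is to compare interruptions of lengths one and two through an envelope formula, a device familiar from mechanism design [7]. This comparison produces the eigenvector equation.

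Section 2 describes the model, and Section 3 states the conditions. Sections 4 and 5 answer Questions 1 and 2. Section 6 treats Problems 1 and 2 of [5], Section 7 gives an example, and Section 8 concludes. The proofs are in the appendix.

## 2. Model

Fix a discount factor $0<\gamma<1$. Arm $n$ has a countable state space $\mathcal S_n$, and each of its states is either *available* or *unavailable*. When played, the arm pays $R_n^1$ and moves according to the transition matrix $P_n^1$. Otherwise it pays $R_n^0$ and moves according to $P_n^0$. The rewards are bounded functions of the state. Given the action, different arms move independently.

An arm is *classical* if all its states are available, $P_n^0=I$, and $R_n^0=0$. A classical arm is *deterministic* if the entries of $P_n^1$ are zeros and ones.

A *bandit* is a finite collection of arms. A *problem* is a bandit in which at least one arm is always available. At every stage of a problem, exactly one available arm is played. A policy is *optimal* if it maximizes the expected total discounted reward from every initial state.

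We use two standard facts [10, Chapter 6]. The optimal value is the unique bounded solution of the Bellman equation. A stationary policy is optimal if and only if it attains the maximum in that equation at every state.

**Definition 2.1** (Priority rule). *A priority rule for a problem is given by a strict total order $\succ$ on the disjoint union of the arms' state spaces. It plays the available arm whose state is highest.*

**Definition 2.2** (Compatibility). *A bandit is priority-compatible if every problem obtained by adding one or more, but finitely many, classical arms has an optimal priority rule.*

**Definition 2.3** (Index policy). *An index policy for a family $\mathcal F$ of arms is one strict total order on the states of all arms in $\mathcal F$. It is optimal if its priority rule is optimal in every problem made of copies of arms in $\mathcal F$.*

A real-valued index with fixed tie-breaking defines such an order. Ties between copies of an arm in the same state are immaterial by symmetry.

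## 3. The Whittle index and the eigenvector condition

### 3.1. The subsidy problem

Fix a bandit $\mathcal B$ with joint state $s=(s_1,\dots,s_N)$. In its *$w$-subsidy problem*, we either play one available arm $a\in\{1,\dots,N\}$, or rest all arms ($a=0$) and receive an additional reward $w$. Write $P^a$ and $R^a$ for the joint transition matrix and the total reward of the arms under action $a$. The value function satisfies
$$V(s,w)=\max_a L^a(s,w),\qquad L^a(\cdot,w)\triangleq w1_{\{a=0\}}+R^a+\gamma P^aV(\cdot,w),\tag{1}$$
where $a$ ranges over the actions allowed in $s$. Let $\Pi(w)\triangleq\{s:L^0(s,w)=V(s,w)\}$ be the set on which resting is optimal.

The function $V(s,\cdot)$ is a supremum of affine functions with slopes in $[0,1/(1-\gamma)]$. Its right derivative $D(s,w)$ therefore lies in this interval, and is nondecreasing and right-continuous in $w$. Differentiating (1) from the right gives
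$$D(s,w)=\max_{a:\,L^a(s,w)=V(s,w)}\big\{1_{\{a=0\}}+\gamma P^aD(s,w)\big\}.\tag{2}$$
Here and below, matrices act on the state variable.

Let $\rho\triangleq(I-\gamma P^0)^{-1}R^0$. Substitution in (1) shows that, for every sufficiently large $K$,
$$V(\cdot,K)=L^0(\cdot,K)=\rho+\frac{K}{1-\gamma}.\tag{3}$$

### 3.2. The conditions

**Condition 3.1.** *For every $w\in\mathbb R$, there is a number $\kappa(w)$ such that $P^0D(\cdot,w)=\kappa(w)D(\cdot,w)$.*

This determines $\kappa(w)$ whenever $D(\cdot,w)\not\equiv0$. At all other $w$, we set $\kappa(w)$ equal to the infimum of the values so determined.

**Condition 3.2.** *For every $w\in\mathbb R$, we have $P^0D(\cdot,w)=D(\cdot,w)$.*

**Proposition 3.1.** *Suppose that Condition 3.1 holds, and let $z(s,w)\triangleq(1-\gamma\kappa(w))D(s,w)$.*

(i) *We have $z(\cdot,w)=1$ on $\Pi(w)$. If $s\notin\Pi(w)$, then $0\le z(s,w)=\gamma P^az(s,w)\le\gamma$ for some available arm $a$.*

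(ii) *There is a function $W$, bounded above, such that $\Pi(w)=\{s:W(s)\le w\}$. The value $W(s)$ is finite if some arm is available in $s$, and is $-\infty$ otherwise. For $w>W(s)$, resting is the only optimal action.*

(iii) *The function $\kappa$ takes values in $[0,1]$ and is nondecreasing and right-continuous.*

For one arm, part (ii) says that the arm is indexable with Whittle index $W$. With several arms, we also need a condition on the choice among them.

**Condition 3.3.** *There are a strict total order $\succ$ on the states of the arms of $\mathcal B$, and a function $g$ from these states to $[-\infty,\infty)$ that is nondecreasing in this order, with the following property. For every $w$, it is optimal in the $w$-subsidy problem to play the highest available arm if its state has $g>w$, and to rest otherwise.*

If $N=1$, then Condition 3.1 implies Condition 3.3 with $g=W$.

**Remark 3.1.** For one arm, Proposition 3.1 gives $z(s,w)=\mathbb E_s[\gamma^{\tau_w}]$, where $\tau_w$ is the first time that the continually played arm has index at most $w$. Hence $z(s,\cdot)$ and $\kappa$ are distribution functions on $[-\infty,\infty)$. Regard $z(s,\cdot)$ as the law of an outside offer that represents the arm. The equation $P^0z=\kappa z$ says that one idle stage replaces this offer by the better of it and an independent new offer with law $\kappa$.

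## 4. Optimal priority rules

### 4.1. The characterization

**Theorem 4.1.** *For a bandit $\mathcal B$ as in Section 2, the following are equivalent.*

(i) *$\mathcal B$ is priority-compatible.*

(ii) *Every problem obtained by adding one or two deterministic classical arms with finitely many states has an optimal priority rule.*

(iii) *Conditions 3.1 and 3.3 hold.*

*In particular, a single restless arm is priority-compatible if and only if it satisfies Condition 3.1.*

If a restless arm violates Condition 3.1, it therefore belongs to a problem with at most three arms in which every ranking of the states is suboptimal from some initial state.

### 4.2. The index of a classical competitor

Assume Condition 3.1 and put $\beta(w)\triangleq\gamma\kappa(w)$. Consider a classical arm with reward function $r$, whose successive states under continual play are $X(0),X(1),\dots$. For a bounded function $G$, define
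$$h_G(x,w)\triangleq\sum_{t=1}^\infty\beta(w)^t\,\mathbb P_x\{G(X(1))>w,\dots,G(X(t))>w\}.$$

**Proposition 4.1.** *There is a function $G$ with $r\le G\le\sup r$ such that, for every $x$,*
$$G(x)=r(x)+\int_{G(x)}^\infty h_G(x,w)\,dw.\tag{4}$$

When $\kappa\equiv1$, the Gittins index solves (4), as follows from (13) below. The equation is in the spirit of the representation problem of Bank and El Karoui [1].

For a function $G$ as in Proposition 4.1, let
$$Z(x,w)\triangleq\mathbb E_x[\beta(w)^{\sigma_w}],\qquad\sigma_w\triangleq\inf\{t\ge0:G(X(t))\le w\},$$
with the conventions $0^0=1$ and $\beta(w)^\infty=0$.

**Proposition 4.2.** *Suppose that $\mathcal B$ satisfies Conditions 3.1 and 3.3. Add classical arms $i=1,\dots,m$, with functions $G_i$ and $Z_i$ as above. Rank the states of $\mathcal B$ by $g$ and those of arm $i$ by $G_i$, breaking ties consistently with $\succ$. The resulting priority rule is optimal, and the optimal value is*
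$$\Phi(s,x)=\int V(s,w)\,Q(x,dw),\qquad Q(x,w)\triangleq\prod_{i=1}^m Z_i(x_i,w).\tag{5}$$

## 5. Optimal index policies

The index in (4) depends on the restless arms through $\kappa$. Requiring each index to depend only on its own arm forces $\kappa\equiv1$.

**Theorem 5.1.** *Let $\mathcal F$ be a family of arms as in Section 2 that contains all deterministic classical arms with at most three states. The following are equivalent.*

(i) *$\mathcal F$ has an optimal index policy.*

(ii) *Some index policy for $\mathcal F$ is optimal in all problems with at most three arms.*

(iii) *Every arm of $\mathcal F$, taken alone, satisfies Condition 3.2.*

*In that case, the Whittle index policy is optimal with any tie-breaking. For large $K$, the optimal value of a problem is*
$$\Psi(s)=\sum_n\rho_n(s_n)+\frac1{1-\gamma}\Big[K-\int_{-\infty}^K\prod_nz_n(s_n,w)\,dw\Big],\tag{6}$$
*where $\rho_n$ and $z_n$ are computed for arm $n$ alone.*

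Thus the arms satisfying Condition 3.2 form the largest family that contains the classical arms and has an optimal index policy.

## 6. Bandits with availability constraints

The following consequence of Theorem 4.1 is often enough to rule out compatibility.

**Corollary 6.1.** *If $\mathcal B$ is priority-compatible, then $W$ is constant on each recurrent class of $P^0$.*

In the models of [5], an arm has state $(x,y)$ with $y\in\{0,1\}$. The component $x$ moves only when the arm is played with $y=1$. Under action $a\in\{0,1\}$, the next value of $y$ is one with probability $\theta^a(x,y)$.

### 6.1. Problem 1

Here the states $(x,0)$ are unavailable. We allow some of them to be omitted from the state space, provided that they cannot be entered from the remaining states.

Suppose first that each arm of $\mathcal B$ is available with a constant probability $\theta_n\in(0,1)$. For fixed $x$, all $2^N$ availability patterns form one recurrent class of $P^0$. The index is $-\infty$ when no arm is available and finite otherwise. By Corollary 6.1, no such bandit is priority-compatible, whatever its rewards and transition probabilities.

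For one arm with general $\theta^a(x,y)$, we can list all the exceptions.

**Proposition 6.1.** *An arm of Problem 1 is priority-compatible if and only if one of the following holds.*

(a) *Its availability never changes while it is idle; that is, $P^0=I$.*

(b) *We have $\theta^0(x,1)=\theta^1(x,1)=1$ for all $x$, and there are constants $q>0$ and $c$ such that $W(x,1)\ge c$ for all $x$, while $\theta^0(x,0)=q$ and $W(x,1)=c$ whenever $(x,0)$ is a state.*

*It satisfies Condition 3.2 if and only if (a) holds.*

In case (b), the available states form a closed set on which $P^0=I$, so their Whittle indices are well defined. Such an arm arrives after a geometric time and stays forever, and its index never falls below its value on arrival.

### 6.2. Problem 2

Here a broken arm ($y=0$) can be played, which is an attempt to repair it. Thus every state is available in the sense of Section 2. As in [5], assume that
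$$R^0=0,\qquad R^1(x,1)\ge0,\qquad R^1(x,0)=-C(x)<0,\qquad\theta^0(x,0)=0.$$

**Proposition 6.2.** *Suppose that repairs can succeed; that is, $\theta^1(x,0)>0$ for all $x$. Then an arm of Problem 2 is priority-compatible if and only if it never breaks down while idle. In that case it is classical.*

## 7. An example

Consider a medicine with stock $k\in\{0,1,2,\dots\}$, unavailable when $k=0$. A play pays one and uses one unit. While idle, the arm pays nothing, and its stock moves according to any matrix that satisfies
$$\sum_jP^0(k,j)\gamma^j=\alpha\gamma^k,\qquad k\ge0,\tag{7}$$
for some $\alpha\in(0,1]$. For $w\ge1$, we have $V(k,w)=w/(1-\gamma)$. For $w<1$,
$$V(k,w)=\frac1{1-\gamma}-\frac{(1-w)\gamma^k}{1-\gamma\alpha}.$$
Indeed, this function gives $L^1=V$ for $k\ge1$ and $V-L^0=(1-w)(1-\gamma^k)$ for $k\ge0$, so it solves (1). Condition 3.1 therefore holds, with $\kappa(w)=\alpha$ for $w<1$ and $\kappa(w)=1$ for $w\ge1$.

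Now take a classical competitor that pays zero once and then $b\in(0,1]$ forever. Equation (4) gives its initial state the index $\gamma\alpha b$, whereas its Gittins index is $\gamma b$.

Independent, identically distributed deliveries satisfy (7), and this case can be viewed as a branching bandit. But (7) also permits spoilage. Let an idle positive stock rise by one with probability $\varepsilon\le1/(1+\gamma)$, fall by one with probability $\gamma\varepsilon$, and otherwise stay put. Let zero be absorbing. Then $\alpha=1$. This arm can become unavailable while idle, yet by Theorem 5.1 the Whittle index policy is optimal for any number of such arms together with classical arms.

## 8. Conclusion

For discounted problems with one play per stage, we have characterized the restless bandits that remain solvable by a priority rule when classical arms are added. We have also characterized the families containing the classical arms that have an optimal index policy. Both answers rest on an eigenvector equation for the passive transition matrix.

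The results concern exact optimality in the presence of classical competitors. A particular instance, or a family without such competitors, may have an optimal priority rule even when the equation fails. The results also do not quantify the loss when it fails.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Fix $w$ and write $D=D(\cdot,w)$. If $D\equiv0$, then (2) shows that $\Pi(w)=\varnothing$, and (i) holds.

Otherwise, $0\le P^0D\le\sup D$ gives $\kappa\in[0,1]$. By (2), each $D(s)$ equals either $1+\gamma\kappa D(s)$ or a number at most $\gamma\sup D$. Hence $\sup D\le1/(1-\gamma\kappa)$, and $\Pi(w)$ is nonempty. On $\Pi(w)$, (2) gives $D\ge1+\gamma\kappa D$, so $z=1$. Off $\Pi(w)$, it gives $z=\gamma P^az\le\gamma$ for some arm $a$. This proves (i).

The nonnegative Lipschitz function $(V-L^0)(s,\cdot)$ has right derivative $z-1\le0$. By (3), it vanishes for large $w$, uniformly in $s$. Its zero set is therefore $\{w:w\ge W(s)\}$ for a function $W$ that is bounded above. If no arm is available, then $W(s)=-\infty$.

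If arm $a$ is available and $w\ge W(s)$, then the right derivative of $(L^0-L^a)(s,\cdot)$ is
$$\frac{1-\gamma P^az(s,w)}{1-\gamma\kappa(w)}\ge1-\gamma.\tag{8}$$
Since $L^0-L^a\ge0$ on this range, $W(s)$ must be finite, and $L^0>L^a$ for $w>W(s)$. This proves (ii).

Finally, suppose that $D(\cdot,w)\not\equiv0$ and choose $s\in\Pi(w)$. Then $D(s,u)=1/(1-\gamma\kappa(u))$ for all $u\ge w$. So $\kappa$ inherits monotonicity and right-continuity from $D(s,\cdot)$. Our convention extends both properties to all $w$. ∎

### A.2. Proof of Proposition 4.1

Put $G^{(0)}=r$. Given $G^{(k)}\le\sup r$, let $G^{(k+1)}(x)$ be the solution $u$ of
$$u-\int_u^\infty h_{G^{(k)}}(x,w)\,dw=r(x).$$
The left side is continuous and strictly increasing in $u$. It is at most $r(x)$ at $u=r(x)$, and equals $\sup r$ at $u=\sup r$. Thus there is a unique solution, and it lies in $[r(x),\sup r]$.

Since $h_G$ is nondecreasing in $G$, induction shows that $G^{(k)}$ increases to a limit $G$. The events defining $h_{G^{(k)}}$ increase to those defining $h_G$, because their inequalities are strict. Bounded convergence gives (4). ∎

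### A.3. Proof of Proposition 4.2

As $w$ increases, $\beta(w)$ does not decrease and $\sigma_w$ does not increase. Both are right-continuous. Moreover, $Z_i(x_i,w)=0$ for $w<\inf r_i$, and $Z_i(x_i,w)=1$ for $w\ge G_i(x_i)$. Hence $Q(x,\cdot)$ is the distribution function of a probability measure with bounded support and no mass above $\max_iG_i(x_i)$.

Take $K>\max_i\sup|r_i|$ such that (3) holds. Integration by parts gives
$$\Phi(s,x)=V(s,K)-\int_{-K}^KD(s,w)Q(x,w)\,dw.\tag{9}$$
In particular, $\Phi$ is bounded. Define the *residual* of an action as its immediate reward, plus $\gamma$ times the expected next value of $\Phi$, minus the current value of $\Phi$. It suffices to show that all residuals are nonpositive and that the proposed action has residual zero.

*Playing an available arm $a$ of $\mathcal B$.* By (5), the residual is
$$\int\big[L^a(s,w)-V(s,w)\big]\,Q(x,dw)\le0.$$
Let $a$ be the highest available arm. Condition 3.3 and Proposition 3.1(ii) give $g(s_a)=W(s)$. They also give $L^a(s,w)=V(s,w)$ for $w<W(s)$, and hence for $w=W(s)$ by continuity. So the residual is zero whenever $W(s)\ge\max_iG_i(x_i)$.

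*Playing classical arm $i$.* Let $p_i$ be its transition matrix. The Markov property and summation of a geometric series give
$$Z_i-\beta p_iZ_i=\begin{cases}0,&w<G_i(x_i),\\(1-\beta)(1+h_{G_i}),&w\ge G_i(x_i).\end{cases}$$
Write $Q_{-i}=\prod_{l\ne i}Z_l$. By (9), (3), and $\gamma P^0D=\beta D$, the residual is
$$r_i(x_i)-K+\int_{G_i(x_i)}^K z\,Q_{-i}\,(1+h_{G_i})\,dw.$$
Equation (4) says that $\int_{G_i(x_i)}^K(1+h_{G_i})\,dw=K-r_i(x_i)$. The residual therefore equals
$$-\int_{G_i(x_i)}^K(1-zQ_{-i})(1+h_{G_i})\,dw\le0.$$
If $G_i(x_i)$ is at least $W(s)$ and every $G_l(x_l)$, then $z=Q_{-i}=1$ on the range of integration, and the residual is zero. ∎

### A.4. Proof of Theorem 4.1

Proposition 4.2 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). We first pass from finitely many competitor states to a continuum.

**Lemma A.1.** *Add to $\mathcal B$ one or two deterministic classical arms with arbitrary state sets and real rewards, such that only finitely many states can be reached from each of their states. Then one priority rule is optimal from all initial states.*

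*Proof.* Let $E$ be the disjoint union of all the state spaces. The strict total orders on $E$ form a compact subset of $\{0,1\}^{E\times E}$. At a given joint state, the requirement that the priority rule choose an optimal action involves finitely many comparisons, so it defines a closed set of orders.

Any finitely many joint states lie in a problem covered by (ii), obtained by keeping only the reachable states of the added arms. This restriction does not change the optimal actions at those states, and an order for the restricted problem extends to $E$. The closed sets thus have the finite intersection property, so they have a common element. □

**The test arms.** Fix $w_0$ with $D(\cdot,w_0)\not\equiv0$; at other subsidies there is nothing to check in Condition 3.1. Put
$$H\triangleq\frac{\max_a\sup|R^a|+|w_0|+1}{1-\gamma},\qquad\Lambda\triangleq\frac{3H}{1-\gamma}.$$
The *constant arm* has absorbing states $c_w$, for $w\in[w_0,w_0+1]$, and pays $w$ in $c_w$. The *test arm* has the following states, where $v\in\mathbb R$.

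| State | Reward | Next state |
|---|---|---|
| $e_{1,v}$ | $v$ | $d$ |
| $e_{2,v}$ | $v-\gamma\Lambda$ | $f$ |
| $f$ | $\Lambda$ | $d$ |
| $d$ | $-\Lambda$ | $d$ |

Let $\succ$ be an order given by Lemma A.1 for these two arms.

Under any policy, the total discounted reward from $\mathcal B$ and the constant arm lies in $[-H,H]$. Playing the test arm in $d$ is never optimal, because the constant arm has the same effect and pays more. In $f$, playing the test arm is the only optimal action. Indeed, it secures at least $\Lambda-H$, while any other action gives at most $\gamma\Lambda+H<\Lambda-H$.

Starting the test arm in $e_{j,v}$ therefore interrupts $\mathcal B$ for $j$ stages and leads to the $w$-subsidy problem. Doing so is worth $v+J_j(s,w)$, where
$$J_j(\cdot,w)\triangleq\sum_{k=0}^{j-1}(\gamma P^0)^kR^0+(\gamma P^0)^jV(\cdot,w),\qquad|J_j|\le H.$$

Now run $\mathcal B$ alone, always playing its highest available arm. For a state $e$ of either added arm, let $\tau_e$ be the first time at which $e$ outranks all available arms of $\mathcal B$. This includes the case in which none is available. Put
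$$\zeta(s,e)\triangleq\mathbb E_s[\gamma^{\tau_e}].$$
If $e'\succ e$, then $\tau_{e'}\le\tau_e$, and so $\zeta(s,e')\ge\zeta(s,e)$.

**Lemma A.2.** *For $j=1,2$, every $s$, and $w\in[w_0,w_0+1]$,*
$$V(s,w)-J_j(s,w)=\Lambda-\int_{-\Lambda}^{\Lambda}\zeta(s,e_{j,v})\,1_{\{e_{j,v}\succ c_w\}}\,dv.\tag{10}$$

*Proof.* Let $U(v)$ be the optimal value at $(s,c_w,e_{j,v})$. A policy that starts the test arm at time $\tau$ has a value that is affine in $v$ with slope $\mathbb E[\gamma^\tau]$. Hence $U$ is convex and Lipschitz, and the slope of a policy optimal at $v$ is a subgradient of $U$ at $v$.

The priority rule starts the test arm at time $\tau_{e_{j,v}}$ if $e_{j,v}\succ c_w$, and never starts it otherwise. The integrand in (10) therefore equals $U'(v)$ for almost every $v$. In particular, it is Lebesgue measurable.

The estimate used for state $f$ shows that $U(\Lambda)=\Lambda+J_j(s,w)$. Since $-\Lambda+J_j\le-H\le V$ in every state, we have $U(-\Lambda)=V(s,w)$. Integrating $U'$ gives (10). □

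**Lemma A.3.** *There are a nonzero function $\zeta_+$ and constants $a_1,a_2$ such that*
$$\big(I-(\gamma P^0)^j\big)D(\cdot,w_0)=a_j\zeta_+,\qquad j=1,2.\tag{11}$$

*Proof.* Take $w_0<u<u'\le w_0+1$, and put
$$\Delta\triangleq V(\cdot,u')-V(\cdot,u),\qquad F_j\triangleq\big(I-(\gamma P^0)^j\big)\Delta.$$
The function $\Delta$ is bounded and nonnegative. It is nonzero by convexity, because $D(\cdot,w_0)\not\equiv0$. Subtracting two instances of (10) gives
$$F_j(s)=\int_{-\Lambda}^\Lambda\zeta(s,e_{j,v})\big[1_{\{e_{j,v}\succ c_u\}}-1_{\{e_{j,v}\succ c_{u'}\}}\big]\,dv.\tag{12}$$

If $c_u\succ c_{u'}$, then the bracket is nonpositive, so $\Delta\le\gamma P^0\Delta$. This forces $\Delta=0$, a contradiction. Thus $c_{u'}\succ c_u$, and the bracket is the indicator of $c_{u'}\succ e_{j,v}\succ c_u$. On this event,
$$\zeta(\cdot,c_u)\le\zeta(\cdot,e_{j,v})\le\zeta(\cdot,c_{u'}).$$
It follows from (12) that, for any two states $s$ and $s'$,
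$$F_j(s)\,\zeta(s',c_u)\le F_j(s')\,\zeta(s,c_{u'}).$$

The states $c_u$ with $u>w_0$ are ordered by their rewards, so the limit $\zeta_+\triangleq\lim_{u\downarrow w_0}\zeta(\cdot,c_u)$ exists. Set $u=w_0+\varepsilon$ and $u'=w_0+2\varepsilon$, and let $\varepsilon\downarrow0$. Then $\Delta/\varepsilon\to D(\cdot,w_0)$ pointwise and boundedly. Writing $f_j$ for the left side of (11), we obtain
$$f_j(s)\zeta_+(s')\le f_j(s')\zeta_+(s).$$
Exchanging $s$ and $s'$ gives equality. This proves (11), provided that $\zeta_+\not\equiv0$.

To check the proviso, start the priority rule at $(s,c_u,d)$. It solves the $u$-subsidy problem and does not rest $\mathcal B$ before $\tau_{c_u}$. Its expected discounted resting time is therefore at most $\zeta(s,c_u)/(1-\gamma)$. This resting time is a subgradient of $V(s,\cdot)$ at $u$, so it is at least $D(s,w_0)$. Hence $\zeta_+\ge(1-\gamma)D(\cdot,w_0)$, and $\zeta_+\not\equiv0$. □

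**Condition 3.1.** The operator $I-\gamma P^0$ is injective on bounded functions, so $f_1\not\equiv0$ and $a_1\ne0$. Since $f_2=(I+\gamma P^0)f_1$, Lemma A.3 gives
$$P^0f_1=\kappa f_1,\qquad\text{where }1+\gamma\kappa=a_2/a_1.$$
Thus $(I-\gamma P^0)(P^0-\kappa I)D(\cdot,w_0)=0$. Injectivity yields $P^0D(\cdot,w_0)=\kappa D(\cdot,w_0)$.

**Condition 3.3.** Apply Lemma A.1 again, this time to a single constant arm with states $c_w$, $w\in\mathbb R$, and let $\succ$ be the resulting order. When $s$ has an available arm, let $t(s)$ be the highest available component of $s$.

By Proposition 3.1(ii), we have $t(s)\succ c_w$ for $w<W(s)$, and $c_w\succ t(s)$ for $w>W(s)$. Consequently, $W(s)>W(s')$ implies $t(s)\succ t(s')$. The function
$$g(e)\triangleq\sup\{W(s):e\succeq t(s)\},\qquad\sup\varnothing=-\infty,$$
is therefore nondecreasing and satisfies $g(t(s))=W(s)$. For $w<W(s)$, the optimal priority rule plays the arm in state $t(s)$. For $w\ge W(s)$, resting is optimal. This is Condition 3.3. ∎

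### A.5. Proof of Theorem 5.1

Clearly (i) implies (ii). Assume (ii), and let $\mathcal B$ consist of one arm of $\mathcal F$. We may suppose that it is not classical. Fix $w_0$ with $D(\cdot,w_0)\not\equiv0$.

Each state $c_w$ or $e_{j,v}$ of Section A.4 is the initial state of a deterministic classical arm with at most three states. The index policy therefore supplies an order to which Lemmas A.2 and A.3 apply.

Put $m_1=1$ and $m_2=1+\gamma$, and consider the two-armed problem started at $(c_w,e_{j,v})$. Relative to never starting the test arm, starting it at time $t$ and continuing optimally changes the reward by $\gamma^t(v-m_jw)$. Thus $e_{j,v}\succ c_w$ if $v>m_jw$, and $c_w\succ e_{j,v}$ if $v<m_jw$.

Up to endpoints, the bracket in (12) is now the indicator of the interval $(m_ju,m_ju')\subset[-\Lambda,\Lambda]$. Hence
$$m_j\,\zeta(\cdot,c_u)\le\frac{F_j}{u'-u}\le m_j\,\zeta(\cdot,c_{u'}).$$
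In the limit, $a_j=m_j$. Therefore $1+\gamma\kappa=1+\gamma$, which proves (iii).

Conversely, assume (iii) and fix a problem. For an arm that is always available, continual play solves (1) for all sufficiently negative $w$. Its function $z_n$ vanishes there, so $\Psi$ in (6) is bounded.

Let arm $n$ be available, and write $W_n=W_n(s_n)$. By continuity, both actions are optimal in its subsidy problem at $w=W_n$. Integrating (8) with $\kappa=1$ and using (3), we get
$$K+\rho_n-R_n^1-\gamma P_n^1\rho_n=\frac1{1-\gamma}\int_{W_n}^K(1-\gamma P_n^1z_n)\,dw.\tag{13}$$

For $l\neq n$, we have $P_l^0z_l=z_l$ and $R_l^0+\gamma P_l^0\rho_l=\rho_l$. Also, $z_n=\gamma P_n^1z_n$ for $w<W_n$, and $z_n=1$ for $w\ge W_n$. By independence and (13), the residual of playing arm $n$, computed for $\Psi$, is
$$-\frac1{1-\gamma}\int_{W_n}^K\Big(1-\prod_{l\ne n}z_l\Big)(1-\gamma P_n^1z_n)\,dw\le0.$$
It vanishes when $W_n$ is a largest index. Thus $\Psi$ is the optimal value, and the Whittle index policy is optimal. ∎

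### A.6. Proof of Corollary 6.1

By Theorem 4.1 and Proposition 3.1, $z(\cdot,w)$ is nonnegative and satisfies $P^0z=\kappa z\le z$. A nonnegative superharmonic function is constant on each recurrent class. Since $z(s,w)=1$ if and only if $W(s)\le w$, the function $W$ is constant on each such class too. ∎

### A.7. Proof of Proposition 6.1

Assume Condition 3.1. We have $z=1$ in the unavailable states. Writing $z_x=z((x,1),w)$, the equation $P^0z=\kappa z$ becomes
$$(1-\theta^0(x,1))(1-z_x)+(1-\kappa)z_x=0\tag{14}$$
and, whenever $(x,0)$ is a state,
$$\theta^0(x,0)(1-z_x)=1-\kappa.\tag{15}$$
Both terms in (14) are nonnegative, so both vanish. Taking $w<W(x,1)$ gives $z_x<1$, and hence $\theta^0(x,1)=1$. If every $\theta^0(x,0)$ is zero, then (a) holds. By (15), this is necessarily the case under Condition 3.2.

Otherwise, choose $x_0$ with $q\triangleq\theta^0(x_0,0)>0$, and put $c\triangleq W(x_0,1)$. For $w<c$, (15) gives $\kappa<1$, and then (14) gives $z_x=0$ for every $x$. It follows that $W(x,1)\ge c$ for all $x$, and that $\theta^0(x,0)=1-\kappa=q$ in every unavailable state. Moreover,
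$$0=z_x=\gamma P^1z((x,1),w)\ge\gamma(1-\theta^1(x,1)),$$
so $\theta^1(x,1)=1$. At $w=c$, equation (15) for $x_0$ gives $\kappa=1$. Then (15) gives $z_x=1$, and so $W(x,1)=c$, whenever $(x,0)$ is a state. This is (b).

Conversely, (a) trivially implies Condition 3.2. Assume (b). For $w<c$, the function $D$ is zero on the available states and equals $1/(1-\gamma(1-q))$ on the others. Thus $P^0D=(1-q)D$. For $w\ge c$, we have $D=1/(1-\gamma)$ at both $(x,0)$ and $(x,1)$ whenever $(x,0)$ is a state. All other states are fixed by $P^0$, so $P^0D=D$. Theorem 4.1 completes the proof. ∎

### A.8. Proof of Proposition 6.2

An arm that never breaks down while idle is classical, and hence priority-compatible. Conversely, assume Condition 3.1, and suppose that $\lambda\triangleq1-\theta^0(x,1)>0$ for some $x$. With $z_y=z((x,y),w)$, we have
$$z_0=\kappa z_0,\qquad\lambda z_0+(1-\lambda)z_1=\kappa z_1.$$
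If $z_0>0$, then $\kappa=1$ and $z_1=z_0$. If $z_0=0$, then Proposition 3.1(i) gives $0\ge\gamma\theta^1(x,0)z_1$, so again $z_1=z_0$.

The states $(x,0)$ and $(x,1)$ therefore have the same finite index $c$ and the same derivative $D$ for every $w$. By (3), their values agree for large $w$, and hence for all $w$.

Let $\nu$ be their common value at $w=c$. Both actions are then optimal in $(x,0)$, so
$$\nu=c+\gamma\nu=-C(x)+\gamma\nu.$$
Thus $c=-C(x)<0$ and $\nu=c/(1-\gamma)$. But playing once in $(x,1)$ and resting forever afterward earns at least $\gamma c/(1-\gamma)>\nu$, a contradiction. ∎
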